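# Space Bounds for Finding a Basis under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

Fix vectors $a_1,\dots,a_n\in\mathbb F^r$ over a field $\mathbb F$, known in advance. A vector $x\in\mathbb Z^n$ starts at zero, and each stream update $(e,\Delta)$ adds $\Delta$ to $x_e$. When the stream ends, a *basis finder* with failure probability $\delta$ must return, with probability at least $1-\delta$, a subset of $\operatorname{supp}(x)$ whose vectors form a basis of $\operatorname{span}\{a_e : x_e\ne0\}$. This is the problem of finding a basis of the surviving elements of a linear matroid. A stream is *binary* if $x\in\{0,1\}^n$ throughout.

The stream is chosen before the random coins. Space means the number of bits kept between updates. The vectors $a_e$ and the public random coins are free, and query time is unrestricted. We assume $n\ge2$, $r\le n$ and $\delta\le\frac12$. Logarithms are in base 2 unless marked otherwise.

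Two special cases are well understood. For $r=1$, the task is to find one nonzero coordinate, which a sampler does in $O(\log^2 n\log\frac1\delta)$ bits [JST11]. The encoding argument of Nelson, Pachocki and Wang [NPW17], completed in [KNP+17], shows that this is optimal for $\delta>2^{-n^{0.99}}$. For the incidence vectors of edges on $r$ vertices, a basis is a spanning forest, and the space is $\Theta(r\log^3r)$ for constant $\delta$ [AGM12a, NY19].

For general vectors, standard techniques use $r^2\operatorname{polylog} n$ field elements (see [CW09] for computing the rank). Near-linear sketches exist for hypergraph cuts [KPS24b]. They also exist for real vectors, at a cost polynomial in the logarithm of the condition number [KLM+14], but that logarithm can be linear in $r$ even for sparse integer matrices. Work on dynamic matroids [BMNT23, dVG25] stores the whole set and minimizes time. Over $\mathbb F_2$, we know of no earlier subquadratic bound even for vectors with three nonzero entries.

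Our main result is that near-linear space does not depend on graph structure. **For arbitrary vectors over $\mathbb F_q$ with $q\le\operatorname{poly}(n)$, binary streams admit a basis finder using**

$$O\!\left(r\log(2r)\,\log\frac{2r}{\delta}\,\log^2n\right)\ \text{bits}\tag{1}$$

(Theorem 1). For fixed $r$, this matches the sampler lower bound. For graphs, it is within a factor $O(\log r)$ of optimal. For constant $\delta$, it is within polylogarithmic factors of optimal for *every* family of rank $r$. Indeed, a subset of a fixed basis must be returned in full, which takes $r-O(1)$ bits.

Over $\mathbb Q$, the bound holds for general turnstile streams, provided the integers involved have $\operatorname{poly}(n)$ bits and $\delta\ge1/\operatorname{poly}(n)$ (Corollary 1). For fixed $k$ and $d$, we obtain the following.

- In a binary stream of parity equations, each on at most $k$ of $v$ variables ($k$-XOR), we can decide satisfiability and describe all solutions in $O(v\log^4v)$ bits.
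- We can decide whether a dynamic graph on $v$ vertices is generically rigid in $\mathbb R^d$ in $O(v\log^4 v)$ bits.
- If the coordinates of an $r$-dimensional linear code over $\mathbb F_q$ arrive and leave in a binary stream, we can output a $(1\pm\varepsilon)$ code sparsifier using $r\varepsilon^{-2}\operatorname{polylog}(nq)$ bits (Corollary 2).

For samplers and spanning forests, binary streams are as hard as streams with polynomially bounded multiplicities. Our second result shows that this fails for bases. **If each equation may be present up to four times, 3-XOR satisfiability requires $\Omega(v^2)$ bits.** For each fixed $k\ge2$, multiplicities up to a constant depending on $k$ make the space $v^{\lceil k/2\rceil}$, up to polylogarithmic factors. When $k$ and the multiplicity bound grow with $v$, the gap becomes exponential (Theorem 2). So the restriction on streams in (1) cannot be dropped.

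Section 1 develops a form of sparse recovery in which rank replaces cardinality. Section 2 combines it with the subsampling layers of a sampler to prove (1). Section 3 proves the lower bound.

**Remark 1.** *Our updates take polynomial time, but our query procedure is an exhaustive search. We leave open whether queries can be made efficient, whether the factor $\log(2r)$ is needed, and what binary streams cost for matroids with no linear representation.*

**Remark 2.** *Our output depends only on the coins and the final $x$. For binary streams, Newman's argument [New91] therefore replaces the public coins by $O(\log\frac n\delta)$ stored bits in a non-uniform algorithm.*

## 1 $O(rt\log(nq))$ Bits Upper Bound for $t$-Thin Sets

Let $\mathbb F=\mathbb F_q$. For $X\subseteq[n]$, write $\langle X\rangle=\operatorname{span}\{a_e:e\in X\}$. For a subspace $W\subseteq\mathbb F^r$, put

$$\operatorname{rk}_W(X)=\dim(\langle X\rangle+W)-\dim W,\qquad \operatorname{out}_W(X)=\{e\in X:a_e\notin W\}.$$

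For an integer $t\ge1$, we call $X$ *$t$-thin over $W$* if $|Y|\le t\cdot\operatorname{rk}_W(Y)$ for all $Y\subseteq X$. For graphs and $W=\{0\}$, this says that the arboricity is at most $t$. Such graphs are known to be recoverable from short vertex sketches [BMN+11].

Let $b=\lceil 8t\log_q(nq)\rceil$, and let $g_1,\dots,g_n\in\mathbb F^b$ be independent and uniform. For $z\in\mathbb F^n$, define

$$\Phi(z)=\sum_{e=1}^n z_e\,a_e\,g_e^{\top}\in\mathbb F^{r\times b}.$$

This matrix takes $O(rt\log(nq))$ bits. We say that $\Phi$ is *good for $W$* if every $z$ with $\Phi(z)=0$ satisfies

$$|\operatorname{out}_W(\operatorname{supp}z)|\ \ge\ 4t\cdot\operatorname{rk}_W(\operatorname{supp}z).\tag{2}$$

**Lemma 1.** *For each fixed $W$, the map $\Phi$ is good for $W$ with probability at least $1-2(nq)^{-4t}$.*

*Proof.* Suppose $\Phi(z)=0$ and (2) fails. Then $\rho=\operatorname{rk}_W(\operatorname{supp}z)$ is at least 1. Obtain $z'$ from $z$ by zeroing the coordinates with $a_e\in W$. The vector $z'$ has fewer than $4t\rho$ nonzero entries, its support has rank $\rho$ over $W$, and every column of $\Phi(z')$ lies in $W$.

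For a given $\rho$, there are at most $(nq)^{4t\rho}$ vectors with this few nonzero entries. Fix one whose support has rank $\rho$ over $W$. Modulo $W$, the $b$ columns of its image are independent and uniform in a space of dimension $\rho$. They all vanish with probability $q^{-b\rho}\le(nq)^{-8t\rho}$. The failure probability is therefore at most $\sum_{\rho\ge1}(nq)^{-4t\rho}\le2(nq)^{-4t}$. $\square$

A natural plan is now to learn the span $W$ of a random half of the support, and then to recover the remaining elements modulo $W$. However, those elements need not be thin over $W$.

**Remark 3.** *Over a large enough field, take $2\rho$ vectors in general position in $\mathbb F^\rho$, and form the direct sum of $\rho$ copies, so that $r=\rho^2$. A random half keeps exactly $\rho-1$ vectors of a given copy with probability $\Theta(\rho^{-1/2})$. With high probability this happens in some copy. The other $\rho+1$ vectors of that copy lie outside $W$ and have rank 1 over it. The plan would thus need $t>\sqrt r$.*

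We use a chain of subspaces instead, and ask only that the elements outside each subspace be thin over the *next smaller* one. Given $W_0\supseteq W_1\supseteq\dots\supseteq W_m$, call $z\in\mathbb F^n$ *admissible* if

$$\operatorname{out}_{W_i}(\operatorname{supp}z)\text{ is $t$-thin over }W_{i+1}\quad\text{for all }0\le i<m.$$

This weaker condition still gives exact recovery, because the rank of an error would have to double at each step of the chain.

**Lemma 2.** *Suppose $2^m>r$ and $\Phi$ is good for $W_0,\dots,W_{m-1}$. If $z$ and $z'$ are admissible and $\Phi(z)=\Phi(z')$, then $z_e=z'_e$ whenever $a_e\notin W_0$.*

*Proof.* Let $D=\operatorname{supp}(z-z')$ and $\rho_i=\operatorname{rk}_{W_i}(D)$. For $i<m$, split $\operatorname{out}_{W_i}(D)$ into a part inside $\operatorname{supp}z$ and a part inside $\operatorname{supp}z'$. By admissibility, each part has at most $t\rho_{i+1}$ elements. Applying (2) to $z-z'$ gives

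$$4t\rho_i\le|\operatorname{out}_{W_i}(D)|\le2t\rho_{i+1}.$$

Hence $2^m\rho_0\le\rho_m\le r$, and so $\rho_0=0$. $\square$

## 2 $O(r\log(2r)\log\frac{2r}{\delta}\log n\log(nq))$ Bits Upper Bound

As in the sampler of [JST11], layer $j$ keeps each coordinate with probability $2^{-j}$. We decode the layers from sparsest to densest. By the time we reach layer $j$, we know the span of the sample at every rate up to $2^{-j-1}$. The chain for Lemma 2 consists of these spans at $m+1$ closely spaced rates.

### 2.1 Sketch

**Algorithm 1** Variables shared by UPDATE and QUERY.

> $m\leftarrow\lfloor\log r\rfloor+1$
>
> $t\leftarrow\lceil4m\ln(8rm/\delta)\rceil$
>
> $L\leftarrow\lceil\log n\rceil$
>
> Draw $\Phi$ as in Section 1
>
> Independently of $\Phi$, draw independent uniform $h(1),\dots,h(n)\in(0,1]$
>
> $p_{j,i}\leftarrow2^{-j}\left(\frac12-\frac{i}{4m}\right)$ for $0\le j\le L$ and $0\le i\le m$

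The memory holds matrices $Y_0,\dots,Y_L\in\mathbb F^{r\times b}$, initially zero.

**Algorithm 2** UPDATE$(e,\Delta)$.

> **for** each $j\in\{0,\dots,L\}$ with $h(e)\le2^{-j}$ **do**
>
> $\quad Y_j\leftarrow Y_j+\Delta\,a_e\,g_e^\top$

**Algorithm 3** QUERY.

> $B\leftarrow\emptyset$
>
> **for** $j=L,L-1,\dots,0$ **do**
>
> $\quad W_i\leftarrow\langle\{e\in B:h(e)\le p_{j,i}\}\rangle$ for $i=0,\dots,m$
>
> $\quad$Find $z$ admissible for $W_0,\dots,W_m$ with $\Phi(z)=Y_j$; if there is none, **fail**
>
> $\quad B\leftarrow B\cup\operatorname{out}_{W_0}(\operatorname{supp}z)$
>
> **return** a maximal linearly independent subset of $B$

### 2.2 Analysis

The next lemma explains why neighboring rates give admissibility: a small extra sample spans the entire dense part of a set. Its last step is Karger's argument for sampling from disjoint bases [Kar98].

We use Edmonds' base packing theorem [Edm65]. It states that a matroid on $C$ with rank function $\operatorname{rk}$ has $t$ disjoint bases if and only if $|C\setminus Y|\ge t(\operatorname{rk}(C)-\operatorname{rk}(Y))$ for all $Y\subseteq C$.

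**Lemma 3.** *Fix $X\subseteq[n]$ and a subspace $W$. Let $H$ contain each element of $X$ independently with probability at least $\gamma$, and let $W'=W+\langle H\rangle$. Then $\operatorname{out}_{W'}(X)$ is $t$-thin over $W$, except with probability at most $\operatorname{rk}_W(X)\exp(-\gamma t)$.*

*Proof.* Fix $C\subseteq X$ maximizing $|C|-t\operatorname{rk}_W(C)$. For $Y\subseteq X\setminus C$, comparing $C$ with $C\cup Y$ gives

$$|Y|\le t\big(\operatorname{rk}_W(C\cup Y)-\operatorname{rk}_W(C)\big)\le t\operatorname{rk}_W(Y).$$

So $X\setminus C$ is $t$-thin over $W$, and it suffices to show that $\langle C\rangle\subseteq W'$ with the stated probability.

For $Y\subseteq C$, comparing $C$ with $Y$ gives Edmonds' condition for $\operatorname{rk}_W$. Thus $C$ has disjoint bases $I_1,\dots,I_t$ over $W$. Put

$$H_\ell=H\cap(I_1\cup\dots\cup I_\ell),\qquad d_\ell=\operatorname{rk}_W(C)-\operatorname{rk}_W(H_\ell).$$

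Given $H_\ell$, the set $I_{\ell+1}$ contains $d_\ell$ elements that are independent over $W+\langle H_\ell\rangle$. Each enters $H$ with probability at least $\gamma$. Hence $\mathbb E\,d_{\ell+1}\le(1-\gamma)\mathbb E\,d_\ell$, and

$$\mathbb P(d_t\ge1)\le\mathbb E\,d_t\le\operatorname{rk}_W(X)\exp(-\gamma t).\qquad\square$$

Regard the final $x$ as a vector in $\mathbb F^n$, and let $S$ be its support. Define

$$S(p)=\{e\in S:h(e)\le p\},\qquad V(p)=\langle S(p)\rangle.$$

Let $x^{(j)}$ be the restriction of $x$ to $S(2^{-j})$, so that $Y_j=\Phi(x^{(j)})$. The *true chain* of layer $j$ is $W_{j,i}=V(p_{j,i})$ for $j<L$, and $W_{L,i}=\{0\}$ for the last layer. These subspaces depend only on $S$ and $h$. In particular, they are independent of $\Phi$.

Let SUCC be the event that, for every $j$, both of the following hold.

1. The vector $x^{(j)}$ is admissible for the true chain of layer $j$.
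2. The map $\Phi$ is good for $W_{j,0},\dots,W_{j,m-1}$.

**Lemma 4.** $\mathbb P(\mathrm{SUCC})\ge1-\delta$.

*Proof.* Fix $j<L$ and $i<m$. Condition on $S(2^{-j})$ and $S(p_{j,i+1})$, and let $X$ be their difference. Each element of $X$ belongs to $S(p_{j,i})$ independently, with probability

$$\frac{p_{j,i}-p_{j,i+1}}{2^{-j}-p_{j,i+1}}\ge\frac1{4m}.$$

Apply Lemma 3 with $W=W_{j,i+1}$ and $H=X\cap S(p_{j,i})$. Then $W'=W_{j,i}$ and $\operatorname{out}_{W'}(X)=\operatorname{out}_{W'}(S(2^{-j}))$. Since $p_{j,i+1}\ge2^{-j-2}$, the admissibility condition for $(j,i)$ fails with probability at most

$$\exp\!\left(-\tfrac t{4m}\right)\cdot\mathbb E\big[\dim V(2^{-j})-\dim V(2^{-j-2})\big].$$

The differences telescope over $j$ to at most $2r$. Summing over $i$ as well gives a total of at most $2rm\exp(-t/4m)\le\delta/4$.

In layer $L$, admissibility holds whenever $|S(2^{-L})|\le t$. The opposite event has probability at most $\binom n{t+1}n^{-(t+1)}\le2^{-t}\le\delta/4$.

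Finally, condition on $h$ and apply Lemma 1. Since $L+1\le2n$ and $m\le t$, condition 2 fails with probability at most $2(L+1)m(nq)^{-4t}\le2^{-t}\le\delta/4$. $\square$

**Lemma 5.** *On SUCC, QUERY returns a basis of $S$.*

*Proof.* We show by downward induction that, after layer $j$, we have $B\subseteq S$ and

$$\langle\{e\in B:h(e)\le p\}\rangle=V(p)\quad\text{for all }p\le2^{-j}.\tag{3}$$

At the start of layer $j$, QUERY computes the true chain. For $j=L$ this holds because $B=\emptyset$, and for $j<L$ it follows from (3) for $j+1$. The vector $x^{(j)}$ is a valid choice of $z$. By Lemma 2, every valid choice agrees with it outside $W_{j,0}$. So QUERY adds exactly $\operatorname{out}_{W_{j,0}}(S(2^{-j}))$ to $B$.

For $j=L$, this adds all nonzero vectors of $S(2^{-L})$, which gives (3). For $j<L$, it remains to treat $2^{-j-1}<p\le2^{-j}$. Each element of $S(p)$ either was just added or has its vector in $V(2^{-j-1})$. That space is already spanned by elements of $B$ with $h(e)\le2^{-j-1}$, so (3) follows. Taking $j=0$ and $p=1$ finishes the proof. $\square$

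**Theorem 1.** *For any $a_1,\dots,a_n\in\mathbb F_q^r$, there is a public-coin $\mathbb F_q$-linear sketch of*

$$O\!\left(r\log(2r)\,\log\frac{2r}{\delta}\,\log n\,\log(nq)\right)$$

*bits from which, for each $x\in\mathbb F_q^n$, exhaustive search recovers a basis of $\operatorname{supp}(x)$ with probability at least $1-\delta$. In particular, it is a basis finder for binary streams.*

*Proof.* Lemmas 4 and 5 give correctness. There are $L+1$ matrices of $O(rt\log(nq))$ bits each, and $t=O(\log(2r)\log\frac{2r}\delta)$. A binary vector has the same support over $\mathbb F_q$ as over $\mathbb Z$. $\square$

For $k$-XOR, represent the equation $\sum_{i\in I}u_i=\beta$ by $(\mathbf 1_I,\beta)\in\mathbb F_2^{v+1}$. A basis of the surviving equations has the same solutions as the whole system. For fixed $k$ we have $\log n=O(\log v)$, so $O(v\log^4v)$ bits suffice.

### 2.2.1 Rational vectors and sparsifiers

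**Corollary 1.** *Fix a constant $c$, and let $a_1,\dots,a_n\in\mathbb Z^r$. Suppose $\delta\ge n^{-c}$, and all entries of the $a_e$ and of the final $x$ have absolute value at most $2^{n^c}$. Then there is a basis finder over $\mathbb Q$ for general turnstile streams with the space bound (1).*

*Proof.* Fix a basis $I$ of $\operatorname{supp}(x)$ over $\mathbb Q$. Multiply a nonzero $|I|\times|I|$ minor of its vectors by $\prod_{e\in I}x_e$. The result is a nonzero integer with $\operatorname{poly}(n)$ bits. For a large enough polynomial, a uniform choice $q$ among the first $\operatorname{poly}(n)$ primes divides it with probability at most $\delta/2$.

Run Theorem 1 modulo $q$ with failure probability $\delta/2$. If neither failure occurs, the output lies in $\operatorname{supp}(x)$ and has at least $|I|$ elements. It is independent modulo $q$, and hence over $\mathbb Q$. So it is a basis. $\square$

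For rigidity, take the rows of the rigidity matrix at random points of $\{1,\dots,\operatorname{poly}(v)\}^d$. By the Schwartz–Zippel lemma, the final edge set has its generic rank with high probability. Corollary 1, with $r=dv$, computes that rank.

For $u\in\mathbb F_q^r$, let $\operatorname{wt}_u(X)=|\{e\in X:u^\top a_e\ne0\}|$. A *$(1\pm\varepsilon)$ code sparsifier* of $S$ [KPS24a] is a nonnegative weighting $\omega$ of $S$ such that

$$\sum_{e\in S:\ u^\top a_e\ne0}\omega_e=(1\pm\varepsilon)\operatorname{wt}_u(S)\quad\text{for all }u.$$

Theorem 1 lets us carry out the known scheme of peeling off bases and subsampling the rest [AGM12b, KPS24a] in a single pass.

**Corollary 2.** *For binary streams and $0<\varepsilon<1$, we can output a $(1\pm\varepsilon)$ code sparsifier of $\operatorname{supp}(x)$ with probability at least $1-1/n$. Both the space and the number of nonzero weights are at most $r\varepsilon^{-2}\operatorname{polylog}(nq)$.*

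*Proof.* We may assume $\varepsilon\ge1/n$, since otherwise we can store $x$. Let $\ell=\lceil3\log n\rceil$, $\gamma=\varepsilon/(2\ell)$ and $\kappa=\lceil C\gamma^{-2}\log(nq)\rceil$ for a large constant $C$. Draw $[n]=E_0\supseteq\dots\supseteq E_\ell$, where each set keeps each element of the previous one independently with probability $\frac12$. Then $E_\ell$ is empty except with probability $1/(2n)$. For each $j<\ell$, maintain $\kappa$ independent sketches of $x$ restricted to $E_j$, each with failure probability $1/(4n\kappa\ell)$.

Start with $R_0=\operatorname{supp}(x)$. From $R_j$, remove $\kappa$ bases in succession, each a basis of what is left, and give their elements weight $2^j$. Call the remainder $R'_j$, and set $R_{j+1}=R'_j\cap E_{j+1}$. Each removal uses a fresh sketch, from which we first subtract the elements of $E_j$ already removed.

Every one of the $\kappa$ bases spans $R'_j$. So if $\operatorname{wt}_u(R'_j)>0$, then $\alpha\kappa\le\operatorname{wt}_u(R_j)<(\alpha+1)\kappa$ for some integer $\alpha\ge1$. On one of the bases, $u$ then takes at most $\alpha$ nonzero values, and its values on that basis determine its values on $R'_j$. For each $\alpha$, at most $\kappa(nq)^\alpha$ patterns therefore occur on $R'_j$.

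By Hoeffding's inequality, a given pattern violates

$$|2\operatorname{wt}_u(R_{j+1})-\operatorname{wt}_u(R'_j)|\le\gamma\alpha\kappa$$

with probability at most $2\exp(-\gamma^2\alpha\kappa/4)$. A union bound over patterns, $\alpha$ and $j$ gives failure probability at most $1/(4n)$. Otherwise, for every $u$, step $j$ changes the weighted count by at most $\gamma2^j\operatorname{wt}_u(R_j)$, which is at most a $\gamma$ fraction of its current value. The $\ell$ steps together change it by a factor $1\pm\varepsilon$. $\square$

## 3 $\Omega(v^{\lceil k/2\rceil})$ Bits Lower Bound for $k$-XOR with Multiplicities

A sketch over $\mathbb F_2$ cannot see an equation that is present twice. We show that no algorithm, linear or not, avoids this difficulty cheaply. In this section updates are $\pm1$, multiplicities are never negative, and the algorithm only has to decide satisfiability.

The hard instance uses the intersection polynomials of Frankl and Wilson [FW81], which separate ranks in different characteristics [Alo98, LS09]. To handle nonlinear algorithms, we condition on the memory states between random batches of updates, as in [HLY19]. We then finish with a relative entropy form of Lemma 8 of [NPW17]. This keeps the multiplicities small, whereas the general reduction to linear sketches [LNW14] needs very long streams.

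Kallaugher and Price [KP20] earlier separated binary streams from linear sketching, using a nonlinear algorithm for a promise problem. Here the problem is a total function of the support, and for fixed $k$ the hard streams have constant multiplicities.

### 3.1 Protocol

Let $2\le k\le v$, $d=\lfloor k/2\rfloor$, $w=\lfloor v/k\rfloor$, $U=[w]^k$ and $N=w^k$. We use variables $u_{i,\ell}$ for $i\in[k]$ and $\ell\in[w]$. Each $B\in U$ names the equation

$$E_B:\quad\sum_{i=1}^k u_{i,B_i}\equiv k+1\pmod2.$$

For $A\in U$, let $u^A$ be the assignment that sets exactly the variables $u_{i,A_i}$ to 1. Write $\operatorname{ag}(A,B)=|\{i:A_i=B_i\}|$. Then $u^A$ violates $E_B$ if and only if $\operatorname{ag}(A,B)\equiv k\pmod 2$.

Let $Q$ be an integer-valued polynomial of degree $d$ with

$$Q(k)>0,\qquad Q(k-2)=Q(k-4)=\dots=Q(k-2d)=0.\tag{4}$$

For $J\subseteq[k]$, let $c_J\in\mathbb Z$ be the $|J|$-th forward difference of $Q$ at 0. Let $\mathcal J=\{J:c_J\ne0\}$ and $T=|\mathcal J|$. Every $J\in\mathcal J$ has size at most $d$, and Newton's formula gives

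$$Q(\operatorname{ag}(A,B))=\sum_{J\in\mathcal J}c_J\,\mathbf 1[A_J=B_J].\tag{5}$$

Here $A_J$ denotes the restriction of $A$ to $J$. For $z\in\{0,1\}^U$, define

$$o^A_B=\max\{0,-Q(\operatorname{ag}(A,B))\},\qquad x^{A,z}_B=o^A_B+Q(\operatorname{ag}(A,B))\,z_B.$$

Finally, fix an integer $K\ge2$, and let $\Omega_K=\{0,\dots,K-1\}^U$ and $\eta=(1-1/K)^T$.

**Algorithm 4** The hard stream.

> Draw $z\in\{0,1\}^U$, $A\in U$ and $\xi_J\in\Omega_K$ for $J\in\mathcal J$, all independent and uniform
>
> **for** $J\in\mathcal J$, in a fixed order, **do**
>
> $\quad$Insert $|c_J|\,\xi_J(B)$ copies of $E_B$ for every $B$ ▷ noise batch $J$
>
> $D\leftarrow x^{A,z}-\sum_J|c_J|\,\xi_J$
>
> Change the multiplicity of each $E_B$ by $D_B$, using $|D_B|$ unit updates
>
> Insert the $kw$ single-variable equations that force $u=u^A$

**Lemma 6.** *All multiplicities stay between 0 and $(K-1)\sum_J|c_J|$. The final system is unsatisfiable if and only if $z_A=1$.*

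*Proof.* The noise batches respect the bound. Each multiplicity then moves monotonically to $x^{A,z}_B$, which lies between 0 and $|Q(\operatorname{ag}(A,B))|\le\sum_J|c_J|$. By (4), each violated equation $E_B$ with $B\ne A$ ends with multiplicity 0. The violated equation $E_A$ ends with multiplicity $Q(k)z_A$. $\square$

Take an algorithm with $\mathsf s$ bits of memory and error at most $\eta/8$. Fix its coins so that its error on Algorithm 4 is at most $\eta/8$. Let $\Sigma$ be the list of its memory states after the $T$ noise batches.

Let $C_J(\Sigma)\subseteq\Omega_K$ consist of the vectors that, used as batch $J$, lead from the state before that batch to the state after it. Conditioned on $\Sigma$, the $\xi_J$ are independent and uniform on the sets $C_J(\Sigma)$. Also, $\Sigma$ is independent of $(z,A)$.

We use this algorithm to encode $z$. For $\alpha\in[w]^J$, let $z^{J,\alpha}_B=z_B\cdot\mathbf 1[B_J=\alpha]$.

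**Algorithm 5** Encoder ENC$(z)$.

> Draw $\Sigma$ by running the noise batches
>
> **for** $J\in\mathcal J$ and $\alpha\in[w]^J$ **do**
>
> $\quad$Draw a fresh uniform $\xi_{J,\alpha}\in C_J(\Sigma)$
>
> $\quad\Pi_{J,\alpha}\leftarrow\xi_{J,\alpha}-\operatorname{sgn}(c_J)\,z^{J,\alpha}$
>
> **return** $(\Sigma,\Pi)$

**Algorithm 6** Decoder DEC$(\Sigma,\Pi)$.

> **for** $A\in U$ **do**
>
> $\quad D\leftarrow o^A-\sum_J|c_J|\,\Pi_{J,A_J}$
>
> $\quad$From the last state in $\Sigma$, run the last two lines of Algorithm 4
>
> $\quad\hat z_A\leftarrow1$ if the answer is "unsatisfiable", and $\hat z_A\leftarrow0$ in every other case
>
> **return** $\hat z$

### 3.2 Analysis

The message $(\Sigma,\Pi)$ is long, so we do not count its bits. We compare it with a message from which $z$ cannot be decoded.

Let $\mathbb P$ be the joint law of $(z,\Sigma,(\xi_{J,\alpha}))$ in Algorithm 5 for uniform $z$. Let $\mathbb P_0$ be the law obtained by drawing each $\xi_{J,\alpha}$ uniformly from all of $\Omega_K$ instead. Under both laws, $\Pi$ and $\hat z$ are computed by the same rules. Let $G$ be the event that $\hat z$ and $z$ differ in at most $\eta N/4$ positions.

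**Lemma 7.** $\mathbb P(G)\ge\frac12$ *and* $\mathbb P_0(G)\le\exp(-\eta N/16)$.

*Proof.* By (5), the decoder computes

$$D=x^{A,z}-\sum_J|c_J|\,\xi_{J,A_J}.$$

For each fixed $A$, the law of $(z,\Sigma,(\xi_{J,A_J})_J)$ under $\mathbb P$ equals the law of $(z,\Sigma,(\xi_J)_J)$ in Algorithm 4. By Lemma 6, the expected number of wrong positions is at most $\eta N/8$. Markov's inequality gives the first claim.

Under $\mathbb P_0$, the data at different coordinates $B$ are independent of each other and of $\Sigma$. The bit $z_B$ affects only the $T$ numbers $\Pi_{J,B_J}(B)$. Given $z_B$, each of these is uniform on $K$ consecutive integers, and the ranges for $z_B=0$ and $z_B=1$ share $K-1$ values. Call $B$ *hidden* if all $T$ numbers take shared values.

Each coordinate is hidden independently with probability $\eta$. Given $(\Sigma,\Pi)$, the bits of $z$ at hidden coordinates are independent and uniform. The number of errors at hidden coordinates is therefore binomial with parameters $N$ and $\eta/2$. The Chernoff bound gives the second claim. $\square$

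**Lemma 8.** $Tw^d\,\mathsf s\ge\eta N/32-1$.

*Proof.* The two laws agree on $(z,\Sigma)$, so their relative entropy is

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\sum_{J\in\mathcal J}w^{|J|}\ \mathbb E\log\frac{|\Omega_K|}{|C_J(\Sigma)|}.$$

The ratio $|C_J(\Sigma)|/|\Omega_K|$ is the conditional probability of the state after batch $J$, given the state before it. Each expectation is thus the conditional entropy of a memory state, which is at most $\mathsf s$. Hence $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le Tw^d\,\mathsf s$.

On the other hand, the data processing inequality for the indicator of $G$, followed by Lemma 7, gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ \ge\ \mathbb P(G)\log\frac1{\mathbb P_0(G)}-1\ \ge\ \frac{\eta N}{32}-1.\qquad\square$$

**Lemma 9.** *For each $k\ge2$, some integer-valued $Q$ of degree $d$ satisfies (4) and has $\sum_J|c_J|\le16^k$.*

*Proof.* Take

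$$Q(y)=\frac{2^d}{d!}\prod_{j=1}^d(y-k+2j).$$

Condition (4) is immediate. To check integrality at $y\in\mathbb Z$, let $M$ be the odd part of $d!$, and choose an integer $y'$ with $2y'\equiv y-k\pmod M$. The product is congruent to $2^d\prod_j(y'+j)$ modulo $M$, and so is divisible by $M$. The remaining factor $d!/M$ divides $2^d$.

For $0\le y\le k$, we have $|Q(y)|\le2^dk^d/d!\le2^{k/2}\exp(k)\le4^k$. Therefore $|c_J|\le2^{|J|}4^k\le8^k$, and there are at most $2^k$ sets $J$. $\square$

**Theorem 2.** *Consider deciding, with error at most $\frac13$, whether a stream of $k$-XOR equations on $v$ variables leaves a satisfiable system, when all multiplicities stay in $\{0,\dots,\mu\}$.*

1. *For $k=3$ and $\mu=4$, every algorithm uses $\Omega(v^2)$ bits.*
2. *For $2\le k\le v$ and $\mu=64^k$, every algorithm uses at least $c\,2^{-k}\lfloor v/k\rfloor^{\lceil k/2\rceil}-1$ bits, where $c>0$ is an absolute constant.*
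3. *For fixed $k$, there is an algorithm using $O(v^{\lceil k/2\rceil}\log^4v)$ bits when $\mu\le\operatorname{poly}(v)$, and one using $O(v\log^4v)$ bits when $\mu=1$.*

*Proof.* For part 1, take $Q(y)=y-1$ and $K=2$. Then $c_\emptyset=-1$ and $c_{\{i\}}=1$, so $T=\sum_J|c_J|=4$ and $\eta=1/16$. By Lemma 6, the multiplicities are at most 4.

For part 2, take $Q$ from Lemma 9 and $K=2^{k+1}$. Then $T\le2^k$ and $\eta\ge\frac12$, and the multiplicities are at most $2^{k+1}16^k\le64^k$.

In both cases, the majority of a constant number of independent copies has error at most $\eta/8$. Applying Lemma 8 to this algorithm, with $N/w^d=w^{\lceil k/2\rceil}$, gives the stated bounds.

In part 3, the case $\mu=1$ was shown after Theorem 1. For larger $\mu$, we move to rational vectors. Given an equation $\sum_{i\in I}u_i=\beta$, split $I$ into parts $I'$ and $I''$ of size at most $\lceil k/2\rceil$. Assign it the vector $\mathbf e_{I'}-(-1)^\beta\mathbf e_{I''}$, in the space with one coordinate for each set of at most $\lceil k/2\rceil$ variables.

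An assignment $u$ satisfies the equation exactly when the linear functional $\mathbf e_H\mapsto(-1)^{\sum_{i\in H}u_i}$ vanishes on this vector. A basis over $\mathbb Q$ of the surviving equations therefore has the same solutions as the whole system. Corollary 1, with $r=O(v^{\lceil k/2\rceil})$, finds such a basis. $\square$

**Remark 4.** *Set $k=\lfloor v/16\rfloor$ in part 2. For unrestricted parity equations on $v$ variables, multiplicities up to $2^v$ then force $2^{\Omega(v)}$ bits, whereas binary streams need only $\operatorname{poly}(v)$ bits. In terms of the universe size $n=\Theta(2^v)$, the gap is $n^{\Omega(1)}$ against $\operatorname{polylog}n$.*
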